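# Global Convergence and Cycling of Quadrature Methods for Absolute Value Equations with M- and H-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Gauss quadrature method for the absolute value equation $Ax-|x|=b$ corrects each generalized Newton step by averaging the Jacobian along it. We ask which quadrature rules with nonnegative weights converge globally when no bound on $\|A^{-1}\|$ is imposed. If $A-I$ is a nonsingular M-matrix, all of them do, and the predictor is exact after finitely many iterations. If $A-I$ is only an H-matrix with positive diagonal, convergence holds when the rule puts weight at least $t$ on $[0,t]$ for every $t\in[0,1]$. For rules that omit the node $0$ or contain the node $1$, this condition is also necessary for convergence on the whole class. Hence, every symmetric rule with finitely many nodes cycles on some strictly diagonally dominant problem, whereas exact integration converges on all of them. Both convergence theorems extend to semilinear systems with nondecreasing concave nonlinearities.

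**Keywords:** Gauss quadrature method; absolute value equation; global convergence; M-matrix; H-matrix; cycling

**MSC:** 65H10; 90C33

## 1. Introduction

We study the absolute value equation (AVE)

$$g(x):=Ax-|x|-b=0,\qquad A\in\mathbb R^{n\times n},\quad b\in\mathbb R^n,\tag{1}$$

which is closely related to the linear complementarity problem [1]. Mangasarian [2] proposed the generalized Newton method for (1). It converges globally if $\|A^{-1}\|<1/3$ [3,4], but it can cycle on uniquely solvable problems [5]. It also terminates whenever $A-I$ is a nonsingular M-matrix; see Tang et al. [6] and Guo [4], and compare Brugnano and Casulli [7]. The reason is that its iterates are then monotone, as in the Newton–Baluev theorem for convex systems [8].

Weerakoon and Fernando [9] and Frontini and Sormani [10] corrected Newton's step by quadrature for smooth equations. For the AVE, Khan et al. [11] used Simpson's rule. Shi, Iqbal, Riaz and Arif [12] introduced the Gauss quadrature method (GQM), based on the two-point rule. They stated its convergence for $\|A^{-1}\|<1/7$ and suggested studying the three-point rule. The published global results that we know for these correctors all require $\|A^{-1}\|$ to be small.

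The integrand in these methods is a step function, so the degree of exactness says little about a rule. Moreover, the corrector destroys the monotonicity of Newton's iterates. This leads to our question: *which quadrature rules converge globally on the basis of matrix structure alone?*

We use the following notation. Inequalities, maxima and absolute values of vectors are componentwise, $\|\cdot\|$ is the two-norm, and $D(x)=\operatorname{diag}(\operatorname{sign}(x))$. A nonsingular M-matrix has nonpositive off-diagonal entries and a nonnegative inverse. The comparison matrix $\langle B\rangle$ has entries $|B_{ii}|$ on the diagonal and $-|B_{il}|$ elsewhere. We call $B$ an $H_+$-matrix if its diagonal is positive and $\langle B\rangle$ is a nonsingular M-matrix. This includes strictly or irreducibly diagonally dominant matrices with positive diagonal. Both classes consist of nonsingular matrices and are closed under adding nonnegative diagonal matrices [13].

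For rules with nonnegative weights, we prove the following.

- If $A-I$ is a nonsingular M-matrix, every rule converges globally (Theorem 1). This covers Gauss rules of all orders, and $\|A^{-1}\|$ may be arbitrarily large.
- If $A-I$ is an $H_+$-matrix, a rule converges globally provided that its weight on $[0,t]$ is always at least $t$ (Theorem 2).
- A rule that violates this condition, and omits the node $0$ or contains the node $1$, has a cycle with $A-I$ strictly diagonally dominant (Theorem 3). Among symmetric rules, only exact integration has no such cycle.

The convergence proofs apply the discrete maximum principle to a whole set of iterates at once. Comparing upper and lower limit points in this way resembles the relaxed limits of Barles and Perthame [14]. The convex set used for Theorem 3 is in the spirit of the norm construction of Rota and Strang [15].

## 2. Quadrature Method

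A *rule* is a Borel probability measure $\mu$ on $[0,1]$, and we write $F(t)=\mu([0,t])$. Replacing the integral in

$$g(\zeta)-g(x)=\int_0^1\big(A-D(x+t(\zeta-x))\big)\,dt\;(\zeta-x)$$

by the rule, and the unknown solution $\zeta$ in the integrand by a Newton step, gives the following method.

**Algorithm 1: Quadrature method with rule $\mu$**

1. Choose $x^0\in\mathbb R^n$ and set $k=0$.
2. Compute $\eta^k=(A-D(x^k))^{-1}b$.
3. Compute $\bar D_k=\int D(x^k+t(\eta^k-x^k))\,d\mu(t)$ and $x^{k+1}=x^k-(A-\bar D_k)^{-1}g(x^k)$.
4. Increase $k$ by one and return to Step 2.

The GQM has weights $1/2$ at $t_1=(3-\sqrt3)/6$ and $t_2=1-t_1$. The single node $0$ gives Newton's method. Lebesgue measure gives *exact integration*, which is the Newton–secant step

$$(\bar D_k)_{ii}=\frac{|\eta_i^k|-|x_i^k|}{\eta_i^k-x_i^k}\qquad(\eta_i^k\ne x_i^k).$$

We analyze the method for the more general system

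$$G(x):=Bx+\phi(x)-\beta=0,\qquad \phi(x)=(\phi_1(x_1),\dots,\phi_n(x_n))^T,\tag{2}$$

where each $\phi_i:\mathbb R\to\mathbb R$ is concave and nondecreasing. The convex nondecreasing case follows by replacing $x$ with $-x$. Let $\phi'(x)$ be a diagonal matrix of supergradients, chosen by a fixed selection. The iteration is

$$(B+N_k)(\eta^k-x^k)=-G(x^k)=(B+P_k)(x^{k+1}-x^k),\tag{3}$$

where $N_k=\phi'(x^k)$ and $P_k=\int\phi'(x^k+t(\eta^k-x^k))\,d\mu(t)$. Algorithm 1 is the case

$$B=\tfrac12(A-I),\quad \beta=\tfrac12b,\quad \phi_i(z)=\min\{z,0\},\quad \phi'(x)=\tfrac12(I-D(x)).\tag{4}$$

Since $N_k,P_k\ge0$, the iteration is well defined when $B$ is an $H_+$-matrix. In that case, (2) has at most one solution: the difference of two solutions lies in the kernel of $B$ plus a nonnegative diagonal matrix.

Let $f:\mathbb R\to\mathbb R$ be concave and nondecreasing. A *step* for $f$ is a tuple $(x,\eta,y,\alpha,p)$ such that

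$$\alpha=d(0),\qquad p=\int d(t)\,d\mu(t),$$

for some measurable choice of supergradients $d(t)$ of $f$ at $z(t)=(1-t)x+t\eta$. We attach to its entries $\eta$ and $y$ the respective values

$$u=f(x)+\alpha(\eta-x),\qquad v=f(x)+p(y-x).$$

A limit of steps is a step. This follows from the semicontinuity of the one-sided derivatives of $f$ and Fatou's lemma on $(0,1]$.

Vector steps for $\phi$ are defined componentwise. Iteration $k$ of (3) is a vector step $T_k$ with $(x,\eta,y)=(x^k,\eta^k,x^{k+1})$, and (3) reads

$$B\eta+u=\beta=By+v.\tag{5}$$

## 3. Analysis of Convergence

We first compare two scalar steps for the same function $f$, marking the second with tildes. On a bounded interval,

$$f(z)=\text{const}+\int\min\{z-c,0\}\,d\nu(c)$$

for a finite nonnegative measure $\nu$, and its supergradients decompose in the same way. The attached values depend linearly on $f$ and $d$, and constants cancel from the inequalities below. It therefore suffices to prove Lemmas 1 and 2 for $f(z)=\min\{z-c,0\}$. In this case, $d(t)=1$ if $z(t)<c$, $d(t)=0$ if $z(t)>c$, and

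$$u=\alpha(\eta-c),\qquad v=\min\{x-c,0\}+p(y-x).$$

Put $\Delta=\max_{0\le t\le1}(F(t)-t)\in[0,1]$. The maximum exists because $F$ is upper semicontinuous. If $\Delta>0$, let $s<1$ attain it, and set

$$\kappa=\frac{s}{1-s},\qquad K=\kappa+\frac1{F(s)}.$$

From $F(s)=s+\Delta\le1$, we get $\Delta\kappa\le s$ and $\Delta/F(s)\le1-s$. Thus,

$$\Delta\le1-s,\qquad 1+\kappa\le K,\qquad \Delta K\le1.\tag{6}$$

**Lemma 1.** *Let two scalar steps satisfy $\eta\le y$, $\tilde\eta\le\tilde y=0$ and $x,\tilde x\ge0$.*

*(i) If $\eta\le0$ and $x,\tilde x\le y$, then $v\ge\tilde v$.*

*(ii) If $\Delta\tilde x\le\eta$, then $u\ge\tilde v$.*

*(iii) If $\Delta>0$, $0<\eta\le F(s)y$ and $x,\tilde x\le y+\kappa\eta$, then $v+\kappa u\ge(1+\kappa)\tilde v$.*

**Proof.** Put $w=-\tilde v=\max\{c-\tilde x,0\}+\tilde p\tilde x$. We claim that

$$w\ge\max\{0,\ \tilde pc,\ c-\Delta\tilde x\}.\tag{7}$$

This is clear for $c\le0$. If $\tilde x<c$, then $\tilde p=1$ and $w=c$. If $0<c\le\tilde x$, then $\tilde z(t)\le(1-t)\tilde x<c$ for $t>1-c/\tilde x$. Hence,

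$$\tilde p\ge1-F(1-c/\tilde x)\ge c/\tilde x-\Delta,$$

and (7) follows from $w=\tilde p\tilde x$.

(i) If $x\ge c$, then $v=p(y-x)\ge0$. If $x<c$, then $p=1$ and $v=y-c$, while $w\ge c-y$ by (7).

(ii) We have $u\ge\min\{\eta-c,0\}$, while $w\ge\max\{c-\eta,0\}$ by (7).

(iii) Put $\Phi=y+\kappa\eta$ and $S=v+\kappa u+(1+\kappa)w$. We show that $S\ge0$ in four cases, which cover all possibilities.

*Case A: $x\le c$ and $\alpha=p=1$.* This includes the case $x,\eta<c$. Here $v+\kappa u=\Phi-(1+\kappa)c$. By (6) and (7),

$$S\ge\Phi-(1+\kappa)\Delta\tilde x\ge0.$$

*Case B: $x<c\le\eta$.* Put $t=(c-x)/(\eta-x)$. Then

$$u=(1-t)(\eta-x)\ge0,\qquad v=-t(\eta-x)+p(y-x).$$

If $t\le s$, then $\kappa(1-t)\ge t$, so $v+\kappa u\ge0$. If $t>s$, then $p\ge F(s)$. Thus, $p(y-x)\ge F(s)y-x\ge\eta-x$, and $v\ge0$.

*Case C: $x\ge c$ and $u\ge0$.* Here $v=p(y-x)$, so we may assume that $x>y$ and $p>0$. If $z(s)\le c$, then (6) and (7) give

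$$(1-s)(x-y)=z(s)-(1-s)\Phi\le c-\Delta\tilde x\le w.$$

Therefore, $-v\le(1+\kappa)w$.

Suppose instead that $z(s)>c$. Since $x>y\ge\eta$, the function $z$ decreases, so $d=0$ on $[0,s]$. For $t>s$, we have $t\eta>(1-t)\kappa\eta$, and hence

$$z(t)>(1-t)\Phi\ge\tilde z(t).$$

It follows that $p\le\tilde p$. Also, $p>0$ forces $\eta\le c$. Since $x-y\le\kappa\eta$, inequality (7) gives $-v\le\kappa\tilde pc\le\kappa w$.

*Case D: $x=c>\eta$.* Here $p=\alpha\mu(\{0\})+\mu((0,1])$, so $S$ is affine in $\alpha\in[0,1]$. The values $\alpha=1$ and $\alpha=0$ fall under Cases A and C. $\square$

**Lemma 2.** *Suppose that $F(t)\ge t$ on $[0,1]$, and let two scalar steps have $x,\eta,y,\tilde x,\tilde\eta,\tilde y\in[m,M]$. Then a value attached to an entry equal to $M$ is at least as large as a value attached to an entry equal to $m$.*

**Proof.** If $c>M$, each attached value equals its entry minus $c$. If $c<m$, all attached values vanish.

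Let $m\le c\le M$. If $\eta=m$, then $u\le0$, and if $y=m$, then $v\le0$. If $\eta=M$, then $u\ge0$. It remains to show that $y=M$ implies $v\ge0$.

This is clear for $x\ge c$. For $x<c$, put $t=(c-x)/(y-x)\in(0,1]$. Since $\eta\le y$, we have $z<c$ on $[0,t)$. Thus, $p\ge\mu([0,t))\ge t$, and $v=(p-t)(y-x)\ge0$. $\square$

We apply these lemmas to two kinds of sets $\Omega$ of vector steps.

- The set $\Omega_L=\{T_{-1},T_0,\dots,T_L\}$, where $T_{-1}$ is a step with $x=\eta=y=x^0$. This extra step satisfies (5) with $\beta+G(x^0)$ in place of $\beta$. For $\Omega_L$, put $r=|G(x^0)|$.
- The set $\Omega_\infty$ of limit points of $(T_k)$, when this sequence is bounded. Its members satisfy (5). For $\Omega_\infty$, put $r=0$.

Each of these sets is compact, and *the $x$ of every member is the $y$ of some member*.

If $(x^k)$ is bounded, then so is $(T_k)$, by (3) and the local boundedness of supergradients. If $y$ is constant on $\Omega_\infty$, then $x^k$ converges to some $\zeta$. In that case, members of $\Omega_\infty$ have $x=y=\zeta$, and (5) gives $G(\zeta)=0$. Convergence to a solution thus follows once we bound $y$ on $\Omega_L$ independently of $L$ and show that $y$ is constant on $\Omega_\infty$.

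**Theorem 1.** *Let $B$ be a nonsingular M-matrix. For every rule $\mu$, every $\beta$ and every $x^0$, iteration (3) converges to the unique solution of (2).*

**Proof.** Supergradients of a concave function are nonincreasing. Therefore, (3) gives

$$(B+P_k)(x^{k+1}-\eta^k)=(N_k-P_k)(\eta^k-x^k)\ge0.$$

Hence, $\eta\le y$ throughout $\Omega$. Put $m=\min_\Omega y$ and $M=\max_\Omega y$, so that $m\le x\le M$ throughout $\Omega$.

First let $\Delta>0$. Define the vector

$$\Phi=\max_\Omega\ \max\{\,y-m,\ \ y-m+\kappa(\eta-m),\ \ K(\eta-m)\,\}\ \ge\ M-m.$$

Fix a component $i$. Choose a step attaining $\Phi_i$ and a second step with $\tilde y_i=m_i$. Put

$$Z=a(y-\tilde y)+\hat a(\eta-\tilde y),\qquad
(a,\hat a)=\begin{cases}(1,0)&\text{if }\eta_i\le m_i,\\ (0,K)&\text{if }\eta_i-m_i>F(s)(y_i-m_i),\\ (1,\kappa)&\text{otherwise.}\end{cases}$$

Then $Z_i=\Phi_i$, and $Z\le\Phi$ because $\tilde y\ge m$.

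Translate the $i$th components by $m_i$. The three alternatives then satisfy the hypotheses of Lemma 1(i), (ii) and (iii), respectively. For the second, note that $\Delta(\tilde x_i-m_i)\le\Delta\Phi_i\le\eta_i-m_i$ by (6). Consequently,

$$a(v_i-\tilde v_i)+\hat a(u_i-\tilde v_i)\ge0.$$

The off-diagonal entries of $B$ are nonpositive, and $a+\hat a\le K$. Using (5), we obtain

$$(B\Phi)_i\le(BZ)_i\le Kr_i.$$

This holds for every $i$, so

$$M-m\le\Phi\le KB^{-1}r.$$

This is the required bound on $\Omega_L$, and it gives $M=m$ on $\Omega_\infty$.

Now let $\Delta=0$, and put $\Psi=\max_\Omega\max\{\eta-m,0\}$. If $\Psi_i>0$, the same argument with $Z=\eta-\tilde y$ and Lemma 1(ii) gives $(B\Psi)_i\le r_i$. If $\Psi_i=0$, then $(B\Psi)_i\le0$. Thus, $\Psi\le B^{-1}r$.

On $\Omega_L$, the step $T_{-1}$ now gives $m\ge x^0-B^{-1}r$. A step with $y_i=M_i$ has $v_i\ge\phi_i(m_i)$, so

$$BM\le\beta+r-\phi(m).$$

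This bounds $M$ from above independently of $L$.

On $\Omega_\infty$, we have $\Psi=0$, so $\eta\le m$ for all members. Lemma 1(i), with $Z=y-\tilde y$, gives $B(M-m)\le0$. Hence, $M=m$. $\square$

**Theorem 2.** *Let $B$ be an $H_+$-matrix, and suppose that*

$$F(t)\ge t\qquad\text{for all }t\in[0,1].\tag{8}$$

*For every $\beta$ and every $x^0$, iteration (3) converges to the unique solution of (2).*

**Proof.** Put

$$M=\max_\Omega\max\{\eta,y\},\qquad m=\min_\Omega\min\{\eta,y\},\qquad \Phi=M-m.$$

Fix $i$. Among the vectors $\eta$ and $y$ occurring in $\Omega$, choose one with $i$th component $M_i$ and one with $i$th component $m_i$. Their difference $Z$ satisfies $Z_i=\Phi_i$ and $|Z|\le\Phi$. By (5) and Lemma 2,

$$(\langle B\rangle\Phi)_i\le(BZ)_i\le r_i.$$

Thus, $\Phi\le\langle B\rangle^{-1}r$, which gives both required properties. $\square$

Condition (8) holds for exact integration and for all left Riemann sums. The sum with one node is Newton's method, for which we claim no novelty.

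**Corollary 1.** *Suppose that $A-I$ is a nonsingular M-matrix, or that $A-I$ is an $H_+$-matrix and (8) holds. Then Algorithm 1 converges from every $x^0$ to the unique solution $\zeta$ of (1), and $\eta^k=\zeta$ for all large $k$. If $\mu(\{1\})=0$ or $\zeta$ has no zero component, then also $x^k=\zeta$ for all large $k$.*

**Proof.** Apply Theorem 1 or 2 with (4). For large $k$, we have $D(x^k)\zeta=|\zeta|$, and hence $\eta^k=\zeta$, as in [4]. Under either additional assumption, $\bar D_k=D(x^k)$ for these $k$, so $x^{k+1}=\eta^k$. $\square$

We next prove a converse to Theorem 2.

**Theorem 3.** *Suppose that $\mu(\{0\})=0$ or $\mu(\{1\})>0$, and that (8) fails. Then there are $n$, $A$, $b$ and $x^0$ such that $A-I$ is strictly row diagonally dominant with positive diagonal and Algorithm 1 has a nonconstant orbit of period three.*

**Proof.** A *profile* is a vector

$$X=(x^0,\eta^0,x^1,\eta^1,x^2,\eta^2)\in\mathbb R^6,$$

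with superscripts read modulo three. A *shift* permutes the superscripts cyclically. Using the function and slopes in (4), form the three steps $(x^j,\eta^j,x^{j+1})$. Let $\sigma(X)\in\mathbb R^6$ contain their attached values, with $u$ in position $\eta^j$ and $v$ in position $x^{j+1}$.

The map $\sigma$ is positively homogeneous and commutes with shifts. Step $j$ contributes zero when $x^j,\eta^j>0$. Let $\mathbf 1$ be the all-ones profile. By (5), for an $H_+$-matrix $B$, profiles $X_1,\dots,X_n$ form the components of a periodic orbit if

$$\sum_lB_{il}X_l+\sigma(X_i)=\beta_i\mathbf 1\qquad(i=1,\dots,n).\tag{9}$$

We construct rows of (9) that amplify a profile, and then feed their output back as their input.

For a set $\mathcal S$ of profiles, let $[\mathcal S]$ consist of all finite sums $\sum_l\gamma_lX_l+\gamma\mathbf 1$ with $X_l\in\mathcal S$, $\sum_l|\gamma_l|\le1$ and $\gamma\in\mathbb R$. Put

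$$V=(0,1,1,1,1,1),\qquad W=(1,0,0,1,1,1).$$

Define $\mathcal R_0=[\{\text{shifts of }V\text{ and }W\}]$ and

$$\mathcal R_{k+1}=\big[\mathcal R_k\cup\{X:\ X+\tau\sigma(X)\in\mathcal R_k\text{ for some }\tau>0\}\big].$$

The union $\mathcal R$ of these sets is convex, symmetric, and invariant under shifts and the addition of multiples of $\mathbf 1$. It is a neighborhood of zero, since the shifts of $\mathbf 1-V$ and $\mathbf 1-W$ span $\mathbb R^6$. Therefore, $\theta\overline{\mathcal R}\subset\operatorname{int}\mathcal R$ for $0<\theta<1$. It follows that

$$Y_\delta\to Y\quad\text{and}\quad Y_\delta+\tau\sigma(Y_\delta)\to X\in\overline{\mathcal R}\qquad\Longrightarrow\qquad Y\in\overline{\mathcal R}.\tag{10}$$

Indeed, for each $\theta\in(0,1)$, homogeneity gives $\theta Y_\delta\in\mathcal R$ for all small $\delta$.

*Step 1: Three moves.* Let $X\in\overline{\mathcal R}$ have smallest entry $0$, and fix $\tau>0$. Obtain $Y$ from $X$ in one of the following ways.

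1. If $x^j=0<\eta^j$, divide $\eta^j$ by $1+\tau$ and $x^{j+1}$ by $1+\tau\mu(\{0\})$.
2. If $x^j=\eta^j=0$, divide $x^{j+1}$ by $1+\tau$.
3. If $\eta^j=0<x^j$, replace $x^{j+1}$ by $(x^{j+1}+\tau\mu(\{1\})x^j)/(1+\tau\mu(\{1\}))$.

Form $Y_\delta$ from $Y$ by replacing those of $x^j,\eta^j$ that vanish with $-\delta$, and adding $\delta$ to every other entry. Only step $j$ contributes to $\sigma(Y_\delta)$. As $\delta\downarrow0$, its slope $p$ tends to $\mu(\{0\})$, $1$ and $\mu(\{1\})$ in the three cases. Hence, $Y_\delta+\tau\sigma(Y_\delta)\to X$, and (10) gives $Y\in\overline{\mathcal R}$.

Now let $\tau\to\infty$ and use the invariances of $\mathcal R$. If $e$ is the smallest or largest entry of a profile in $\overline{\mathcal R}$, the following moves keep that profile in $\overline{\mathcal R}$.

- (a) If $x^j=e$, set $\eta^j=x^{j+1}=e$. This uses cases 1 and 2 in succession.
- (b) If $x^j=e$ and $\mu(\{0\})=0$, set only $\eta^j=e$.
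- (c) If $\eta^j=e\ne x^j$ and $\mu(\{1\})>0$, set $x^{j+1}=x^j$.

*Step 2: Amplification.* Choose $t\in(0,1)$ with $F(t)<t$, and put

$$c=\frac{t}{t+(1-t)(1+\tau)},\qquad h=\frac{1-c}{1+\tau}.$$

Take $\tau>0$ small enough that $c>F(t)$. The segment from $-c$ to $h$ crosses zero at parameter $t$, so its slope satisfies $p\le F(t)<c$. Hence,

$$\lambda:=\frac{1+\tau c}{1+\tau p}>1.$$

The profile $Y=(-c,\ h,\ \lambda-c,\ 1-c,\ 1-c,\ 1-c)$ satisfies $Y+\tau\sigma(Y)=V-c\mathbf 1$. Thus, $Y+c\mathbf 1\in\mathcal R$, and $0<c+h<1$. Apply move (a) at $j=1,0,2$, in that order:

$$(0,c+h,\lambda,1,1,1)\to(0,c+h,\lambda,\lambda,\lambda,1)\to(0,0,0,\lambda,\lambda,1)\to(\lambda,0,0,\lambda,\lambda,\lambda)=\lambda W.$$

If $\mu(\{0\})=0$, move (b) at $j=0$ turns $\lambda W$ into $(\lambda,\lambda,0,\lambda,\lambda,\lambda)$. If $\mu(\{1\})>0$, apply (c) at $j=1$ and then (a) at $j=0$:

$$\lambda W\to(\lambda,0,0,\lambda,0,\lambda)\to(\lambda,\lambda,\lambda,\lambda,0,\lambda).$$

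In either case, we reach a shift of $\lambda V$. Thus, $\lambda V,\lambda W\in\overline{\mathcal R}$.

*Step 3: Feedback.* Fix $\lambda_0\in(1,\lambda)$. The six shifts of $\lambda_0V+\mathbf 1$ and $\lambda_0W+\mathbf 1$ lie in $\mathcal R$, and $\sigma$ vanishes on them. Unwinding the definition of $\mathcal R$ gives a finite list $X_1,\dots,X_n$, ending with these six profiles, and numbers $\tau_i>0$ such that

$$X_i+\tau_i\sigma(X_i)\in[\mathcal R_0\cup\{X_1,\dots,X_{i-1}\}].$$

Up to a multiple of $\mathbf 1$, every element of $\mathcal R_0$ is a combination of the last six profiles whose absolute coefficients sum to at most $1/\lambda_0$. Choose $1/\lambda_0=\omega_0<\omega_1<\dots<\omega_n=1$. We then have

$$X_i+\tau_i\sigma(X_i)=\sum_l\gamma_{il}X_l+\gamma_i\mathbf 1,\qquad \sum_l|\gamma_{il}|\,\omega_l\le\omega_{i-1}<\omega_i.$$

The profiles $X_i/\omega_i$ therefore satisfy (9) with

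$$B=\operatorname{diag}(1/\tau_i)(I-\Gamma),\qquad \Gamma_{il}=\gamma_{il}\omega_l/\omega_i,\qquad \beta_i=\gamma_i/(\tau_i\omega_i).$$

The matrix $B$ is strictly row diagonally dominant with positive diagonal. The orbit is nonconstant because the list contains $\lambda_0V+\mathbf 1$. Taking $A=I+2B$ and $b=2\beta$ completes the proof. $\square$

**Corollary 2.** *Let $\mu$ be symmetric under $t\mapsto1-t$. Algorithm 1 converges for every $A$ with $A-I$ an $H_+$-matrix, every $b$ and every $x^0$ if and only if $\mu$ is Lebesgue measure. In particular, the trapezoidal rule, Simpson's rule and all Gauss–Legendre and Gauss–Lobatto rules can cycle on this class.*

**Proof.** Symmetry gives $\mu(\{0\})=\mu(\{1\})$, so Theorems 2 and 3 show that (8) is necessary and sufficient. Symmetry also gives $\int_0^1F(t)\,dt=1/2$. Thus, (8) holds only if $F(t)=t$. $\square$

## 4. Numerical Results

The following examples concern the two-point GQM. They can be checked in exact arithmetic.

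**Example 1.** Examples 1 and 3 of [12] use

$$A=\operatorname{tridiag}(-1.5,4,-0.5)\qquad\text{and}\qquad A=\operatorname{tridiag}(-1,8,-1).$$

Testing on the all-ones vector shows that $\|A^{-1}\|>1/7$ in both cases for large $n$, so the convergence condition of [12] does not apply. In both cases, $A-I$ is a nonsingular M-matrix. Corollary 1 gives finite termination for every $n$, $b$ and $x^0$.

**Example 2.** Let $n=1$ and $A=1+2\varepsilon$, where $\varepsilon>0$.

For $b=2$ and a small negative $x^0$, the GQM gives $x^1=(1+|x^0|)/\varepsilon$. This exceeds the solution $1/\varepsilon$, which a Newton step never does.

For $b=-2$ and $0<x^k\le1/(4\varepsilon)$, we have $\eta^k=-1/\varepsilon$, and both nodes lie on the negative side. Hence,

$$x^{k+1}=\frac{x^k-1}{1+\varepsilon}\ge x^k-\frac54.$$

From $x^0=1/(4\varepsilon)$, the GQM needs at least $1/(5\varepsilon)$ iterations, whereas Newton's method needs two. The iteration count in Corollary 1 therefore cannot be bounded in terms of $n$ alone.

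**Example 3.** Let $A=I+\frac29C$ and $b=\frac29q$, where

$$C=\begin{pmatrix}1&0&0&-0.9\\1&1&0&0\\0&-1&1&0\\0&0&1&1\end{pmatrix},\qquad q=\begin{pmatrix}7109.9\\8109\\-271\\81\end{pmatrix}.$$

The matrix $C$ is irreducibly diagonally dominant, so $A-I$ is an $H_+$-matrix. Iteration (3) becomes

$$(C+9N_k)\eta^k=q,\qquad (C+9P_k)x^{k+1}=q+9(P_k-N_k)x^k.$$

Substitution verifies the cycle in Table 1.

**Table 1.** A cycle of the GQM, with $x^3=x^0$.

| $k$ | $x^k$ | $\eta^k$ | $\operatorname{diag}N_k$ | $\operatorname{diag}P_k$ |
|---|---|---|---|---|
| 0 | $(-172,\ 8281,\ 8172,\ -8091)$ | $(647,\ 7462,\ 7191,\ -711)$ | $(1,0,0,1)$ | $(0,0,0,1)$ |
| 1 | $(8747,\ -638,\ -909,\ 99)$ | $(7199,\ 91,\ -18,\ 99)$ | $(0,1,1,0)$ | $(0,1,1,0)$ |
| 2 | $(7199,\ 91,\ -18,\ 99)$ | $(7118,\ 991,\ 72,\ 9)$ | $(0,0,1,0)$ | $(0,0,0,0)$ |

In each row, exactly one component changes sign between $x^k$ and $\eta^k$. The crossings occur at $172/819<t_1$, $638/729>t_2$ and $1/5<t_1$, which confirms the last column. These inequalities are strict and $P_1=N_1$. Hence, every point near $x^1$ is mapped exactly to $x^2$, and the GQM fails on an open set of starting points.

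The solution is $\zeta\approx(7045.9,\ 1063.1,\ 792.1,\ -71.1)^T$. It has the sign pattern of $\eta^0$, so Newton's method reaches it from $x^0$ in two steps.

Finally, $C+C^T$ is positive definite, so all singular values of $A$ exceed one. The example thus contradicts the assertion in Lemma 2 of [12] that this condition yields an accumulation point solving (1).

## 5. Conclusions

When $A-I$ is a nonsingular M-matrix, every quadrature corrector with nonnegative weights preserves the global convergence of Newton's method. This includes the three-point Gauss rule suggested in [12]. On the larger class of $H_+$-matrices, adding Gauss nodes never removes all cycles. Exact integration does, and it requires the same two linear solves per iteration.

For $H_+$-matrices, condition (8) is an exact criterion whenever the rule omits the node $0$ or contains the node $1$. We have not settled the remaining rules that violate (8), namely those that contain $0$ but omit $1$. Rules with negative weights also lie outside this analysis.
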